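# The exponent of change of monomial order: lower bounds, and the case of shape position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a zero-dimensional ideal of degree $D$ in $r$ variables whose leading ideal is strongly stable. Neiger and Schost obtain its multiplication matrices, and its Gröbner basis for another order, in $O(rD^\omega\log D)$ field operations. We prove that, in the algebraic model over an infinite field, each of these two tasks requires $\Omega(D^{\omega_0(1-1/r)})$ operations in the worst case, where $\omega_0$ is the optimal exponent of matrix multiplication. The bound is uniform in $r\ge2$, so their exponent is optimal for $r=\lceil\log_2D\rceil$. For fixed $r\ge3$, the exponent $\omega_0(1-1/r)$ is exact for the conversion from degree reverse lexicographic to lexicographic order of homogeneous ideals of socle degree $O(D^{1/r})$. We also give a Las Vegas algorithm for this conversion in shape position. It uses $\tilde O(D^{2-1/r})$ operations when $r\ge3$ is fixed and the staircase fills a constant fraction of a bounding box, as it does for generic polynomial systems. Achieving this cost for all such $r$ without shape position would imply $\omega_0=2$.

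## 1. Introduction

Let $\mathbb K$ be a field and $R=\mathbb K[X_1,\dots,X_r]$. We use the degree reverse lexicographic (DRL) and lexicographic (LEX) orders, both with $X_r\prec\dots\prec X_1$. The *degree* of a zero-dimensional ideal $\mathcal I\subset R$ is $D=\dim_{\mathbb K}R/\mathcal I$. Its *monomial basis* $\mathcal E$, or staircase, consists of the monomials outside its DRL leading ideal. The *multiplication matrix* $M_k$ has as rows the normal forms of the $X_k\varepsilon$, for $\varepsilon\in\mathcal E$. We study two problems.

> **Problem 1 – Multiplication matrices**
> *Input:* the reduced DRL Gröbner basis of a zero-dimensional ideal $\mathcal I$.
> *Output:* the matrices $M_1,\dots,M_r$.

> **Problem 2 – Change of order**
> *Input:* the reduced DRL Gröbner basis of a zero-dimensional ideal $\mathcal I$.
> *Output:* the reduced LEX Gröbner basis of $\mathcal I$.

We write $\omega>2$ for a feasible exponent of matrix multiplication over $\mathbb K$, and $\omega_0$ for the infimum of these exponents. A monomial ideal is *strongly stable* if, whenever it contains a monomial $\mu$ divisible by $X_j$, it contains $X_i\mu/X_j$ for all $i<j$.

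When the leading ideal is strongly stable, Neiger and Schost solve both problems in $O(rD^\omega\log D)$ operations [NS20, Thm. 1.9]. They read $M_r$ from the input, compute $M_{r-1},\dots,M_1$, and obtain the new basis as a basis of syzygies. We ask how much this cost can be lowered.

Besides $D$, our answer involves a measure of the shape of the staircase.

**Definition 1.1.** For $\mu=X_1^{e_1}\cdots X_r^{e_r}$, let $\sigma_k(\mu)=e_1+\dots+e_k$. Let $\delta_k=1+\max_{\varepsilon\in\mathcal E}\sigma_k(\varepsilon)$. The *box size* of $\mathcal I$ is $N=\delta_1\cdots\delta_r$.

A monomial is determined by its values $\sigma_k$, so $D\le N$. For fixed $r$, we have $N=O(D)$ if all monomials of $\mathcal E$ have degree $O(D^{1/r})$. The same holds for generic systems of any degrees.

**Example 1.2.** Let $\mathcal I=\langle f_1,\dots,f_r\rangle$, with degrees $d_1\le\dots\le d_r$. Suppose that, for each $k$, the top-degree forms of $f_1,\dots,f_k$ become a regular sequence of $\mathbb K[X_1,\dots,X_k]$ when $X_{k+1},\dots,X_r$ are set to zero. This holds for generic coefficients, and it gives $D=d_1\cdots d_r$.

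Every monomial $\mu$ in $X_1,\dots,X_k$ of degree $1+\sum_{i\le k}(d_i-1)$ lies in the ideal of that regular sequence. Hence $\mathcal I$ contains a polynomial equal to $\mu$ plus terms of lower degree and terms of the same degree that involve some $X_j$ with $j>k$. Its DRL leading monomial is $\mu$. Thus $\delta_k\le kd_k$ and $N\le r!\,D$.

**Main results.** Our lower bounds concern algebraic computation trees, with or without randomization (Section 2). The first one shows that each of the two stages of the algorithm of [NS20] contains a large matrix product.

**Theorem 1.3.** *There are absolute constants $c>0$ and $D_0$ with the following property. Let $\mathbb K$ be infinite, $r\ge2$ and $D\ge D_0$. There is a strongly stable ideal $\mathcal J\subset R$, of degree $D'\in[D/2,D]$ and box size at most $r!\,D'$, such that each task below requires at least*
$$c\,D^{\omega_0(1-1/r)}$$
*operations in the worst case over the ideals with DRL leading ideal $\mathcal J$:*

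1. *computing the single matrix $M_{r-1}$ from the reduced DRL basis;*
2. *solving Problem 2, even if $M_1,\dots,M_r$ are added to the input.*

For $r\ge\log_2D$ the bound is $\Omega(D^{\omega_0})$. For $r=\lceil\log_2D\rceil$ the upper bound of [NS20] is $O(D^\omega\log^2D)$, so both problems have exponent exactly $\omega_0$ under strong stability. No conjecture is involved, although the bound exceeds the size of the data by a power of $D$ only if $\omega_0>2$.

For fixed $r$, a gap remains between Theorem 1.3 and [NS20]. We close it for homogeneous ideals of small socle degree.

**Theorem 1.4.** *Fix $r\ge3$, and consider the homogeneous ideals that contain all monomials of degree $\delta+1$. On this class, Problem 2 can be solved in $O(\delta^{(r-1)\omega})$ operations. If $\mathbb K$ is infinite, it requires $\Omega(\delta^{(r-1)\omega_0})$ operations, even for ideals of degree $D=\Theta(\delta^r)$ with a strongly stable leading ideal.*

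In polynomial system solving, the ideal is often in *shape position*. This means that its reduced LEX basis has the form
$$\{X_1-p_1(X_r),\ \dots,\ X_{r-1}-p_{r-1}(X_r),\ P(X_r)\}.$$
In that case a smaller cost is possible.

**Theorem 1.5.** *Fix $r$. Let $\mathcal I$ be a zero-dimensional ideal of degree $D$ and box size $N$, given by its reduced DRL basis of cardinality $s$. Assume that $\mathbb K$ has at least $2D$ elements. There is a randomized algorithm that uses*
$$\tilde O(sN+ND^{0.63})$$
*operations and has the following properties.*

- *With probability at least $1/2$, it returns the monic generator of $\mathcal I\cap\mathbb K[X_r]$ and, if $\mathcal I$ is in shape position, the reduced LEX basis.*
- *Any basis that it returns is correct.*

*If $r\ge3$ and $N=O(D)$, the cost is $\tilde O(D^{2-1/r})$.*

No stability assumption is made here. A small finite field can be replaced by an extension of degree $O(\log D)$. The notation $\tilde O$ hides a factor $(\log D)^{r+O(1)}$, so we make no claim of practical efficiency.

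When $N=O(D)$ and $s\ge D^{0.63}$, this cost is softly linear in the size $sD$ of the dense representation of the input. On the other hand, $\omega_0(1-1/r)>2-1/r$ as soon as $(r-1)(\omega_0-2)>1$. By Theorem 1.3, solving Problem 2 in $\tilde O(D^{2-1/r})$ operations for every fixed $r\ge3$ and all ideals with $N\le r!\,D$ would therefore imply $\omega_0=2$.

**Overview of the proofs.** The coefficients of a Gröbner basis are constrained by Buchberger's criterion, so arbitrary matrices cannot simply be written into them. We use a staircase cut out by the weights $(2,\dots,2,1)$ and select three groups of its corners. A matrix $A$ links the first group to the second, and a matrix $B$ links the second to the third. The weights make this a Gröbner basis for all $A$ and $B$, and $AB$ appears in $M_{r-1}$. With another choice of groups, $A^{-1}$ appears in the LEX basis.

The algorithm of Theorem 1.5 never forms a multiplication matrix. It computes the normal forms of the $O(\log D)$ powers $X_r^{2^j}$, and represents every other power by an unreduced product of these. All such products lie in a box of size $\tilde O(N)$. One structured triangular system extends a random linear form to this box, and no further reduction is needed.

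**Previous work.** The FGLM algorithm [FGLM93] solves both problems in $O(rD^3)$ operations. Under shape position and stability, Problem 2 was solved in $\tilde O(D^\omega)$ operations in [FGHR14], in $O(tD^2)$ in [FM17], and deterministically in $\tilde O(t^{\omega-1}D)$ in [BNS22]. Here $t\le s$ counts the input polynomials whose leading monomial is divisible by $X_r$. For two variables, [BNP26] obtains an algorithm based on Hermite forms that needs no stability.

To compare with [BNS22], fix $r\ge3$ and take a strongly stable leading ideal with $\delta_r=O(D^{1/r})$. Then $t$ is the number of monomials of $\mathcal E$ free of $X_r$, and $D/\delta_r\le t\le N/\delta_r$ gives $t=\Theta(D^{1-1/r})$. Theorem 1.5 replaces $\tilde O(t^{\omega-1}D)$ by $\tilde O(tD)$.

We know of no earlier lower bound of matrix multiplication type for Problems 1 and 2. The general syzygy problem of [NS20] does have one: it contains the computation of a generic determinant, to which [BS83] applies. That argument uses an arbitrary input matrix, and says nothing about matrices arising from the Gröbner basis of an ideal.

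Our proofs use Strassen's elimination of divisions [Str73] and the classical reduction of matrix product to inversion (see [BH74]). Ideals lying between two consecutive powers of the maximal ideal, as in Section 3.3, were used by Iarrobino [Iar72] to exhibit large families in Hilbert schemes. Section 3.1 adapts that idea to a weighted staircase with two interacting sets of parameters. The upper bound in Theorem 1.4 is a variant of Lazard's elimination in Macaulay matrices [Laz83].

Theorem 1.5 combines the following known techniques.

- Recovering a parametrization from power projections, computed by baby steps and giant steps, goes back to [Sho94, BSS03].
- Lemma 4.2 is a matrix form of van der Hoeven's fast multivariate division [vdH17], together with its transpose.
- Reducing only a few powers and postponing the other reductions is an idea of Kedlaya and Umans [KU11]. Over finite fields, it has been applied to triangular sets [PS13] and to bivariate elimination [vdHL21a, Vil23].

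What we add is their application to arbitrary DRL bases, through a box that is closed under reduction. For generic square systems over finite fields, a nearly quadratic bit complexity was already obtained from the equations by a different method [vdHL21b]. Theorem 1.5 is algebraic and does not require a complete intersection.

**Outline.** Section 2 describes the model and the lower bound for matrix products that we rely on. Section 3 proves Theorems 1.3 and 1.4. Section 4 proves Theorem 1.5.

## 2. Notation and definitions

**Gröbner bases.** Unless LEX is specified, leading monomials $\operatorname{lm}$ and normal forms $\operatorname{nf}$ refer to DRL. We will use the following observation for both orders. If an ideal is spanned over $\mathbb K$ by polynomials with pairwise distinct leading monomials, then these are all the monomials of its leading ideal.

**Basic operations.** Let $\mathsf M(n)=O(n\log n\log\log n)$ be the cost of multiplying univariate polynomials of degree less than $n$. A Toeplitz or Hankel matrix of size $n$ can be applied to a vector in $O(\mathsf M(n))$ operations. The bound $O(\mathsf M(n)\log n)$ covers inversion modulo a polynomial of degree $n$. It also covers finding the minimal polynomial of a recurrent sequence of order at most $n$ from $2n$ terms [GG13].

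Over any field, an $n\times n^2$ matrix and an $n^2\times n$ matrix can be multiplied in $O(n^{3.26})$ operations [LG12].

**Model for lower bounds.** Once the leading ideal is fixed, an input is a list of field elements. An algorithm is a finite tree, which may depend arbitrarily on the leading ideal. A node does one of three things:

- it applies $+,-,\times$ or $/$ to inputs, constants of $\mathbb K$ or earlier results;
- it branches on a test for zero;
- it branches at random among finitely many children.

Each leaf names the output coefficients. We say that the algorithm has cost at most $C$ if every input has at least one run that returns the correct output after at most $C$ arithmetic operations. This weak requirement covers deterministic, Las Vegas and Monte Carlo algorithms.

The next lemma is standard [Str73]. We include its proof to account for branching and randomization.

**Lemma 2.1.** *Let $\mathbb K$ be infinite. Consider a family of inputs whose entries are affine functions of the entries of $A,B\in\mathbb K^{n\times n}$. Suppose that fixed coefficients of the correct output are the entries of $AB$, or those of $-AB$. Then any algorithm for this family has cost at least $n^{\omega_0}/2$.*

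*Proof.* Let $C$ be the cost. The tree has finitely many paths and $\mathbb K^{2n^2}$ is irreducible. Hence some path with at most $C$ operations is a correct run for all pairs $(A,B)$ in a Zariski dense set $S$. The results along this path are rational functions that are regular on $S$. By density, the designated outputs equal $\pm AB$ as rational functions.

Expand all results as power series at a point of $S$, and write $f_i$ for the part of degree $i$ of $f$. Inputs and constants have no quadratic part. For a product $fg$ and a quotient $h=f/g$, we have
$$(fg)_2=f_0g_2+g_0f_2+f_1g_1,\qquad g_0h_2=f_2-h_0g_2-h_1g_1 .$$
By induction, all quadratic parts lie in the span of at most $C$ products of two linear forms.

At any point, the quadratic part of $AB$ is the product of the increments of $A$ and $B$. The part of a product of two linear forms that is bilinear in these increments is a sum of two terms of rank at most one. So the tensor of $n\times n$ matrix multiplication has rank at most $2C$. This rank is at least $n^{\omega_0}$ [BCS97, Chap. 15]. ∎

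## 3. Embedding matrix products in Gröbner bases

Section 3.1 constructs a family of Gröbner bases and locates matrix products in the outputs of Problems 1 and 2. Section 3.2 chooses its parameters and proves Theorem 1.3. Section 3.3 treats homogeneous ideals.

### 3.1. A family of Gröbner bases

Let $r\ge2$ and $d\ge1$, and write $q=r-1$ and $Z=X_r$. Give weight $2$ to $X_1,\dots,X_q$ and weight $1$ to $Z$. For $\alpha\in\mathbb N^q$, let $|\alpha|$ be the sum of its entries and $X^\alpha=X_1^{\alpha_1}\cdots X_q^{\alpha_q}$. The coordinate vectors of $\mathbb N^q$ are $\mathbf c_1,\dots,\mathbf c_q$. Define
$$\mu_\alpha=X^\alpha Z^{2(d-|\alpha|)}\quad(|\alpha|\le d),\qquad \varepsilon_\alpha=\mu_\alpha/Z\quad(|\alpha|<d).$$
The monomials of weights $2d-1$, $2d$ and $2d+1$ are exactly the $\varepsilon_\alpha$, the $\mu_\alpha$ and the $Z\mu_\alpha$, respectively. They satisfy
$$Z\varepsilon_\alpha=\mu_\alpha,\qquad X_i\varepsilon_\alpha=Z\mu_{\alpha+\mathbf c_i}\quad(1\le i\le q).\tag{1}$$

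Let $\mathcal J$ be the ideal spanned by the monomials of weight at least $2d$. It is strongly stable, since replacing $X_j$ by $X_i$ with $i<j$ never lowers the weight.

The minimal generators of $\mathcal J$ are the $\mu_\alpha$. Indeed, a monomial of weight above $2d$ stays in $\mathcal J$ after division by $Z$, if $Z$ divides it. Otherwise its weight is even, and it stays in $\mathcal J$ after division by any of its variables.

The degree of $\mathcal J$ is
$$\sum_{|\alpha|<d}2(d-|\alpha|)=2\binom{d-1+r}{r}.\tag{2}$$
We have $\delta_1=\dots=\delta_q=d$ and $\delta_r=2d$. The box size $2d^r$ is therefore at most $r!$ times the degree.

Call $(U,V,W)$ *admissible* if these are pairwise disjoint subsets of $\{\alpha:|\alpha|<d\}$, with $U$ and $V$ nonempty, such that $|u|\le|v|$ for all $(u,v)\in U\times V$ and $|v|\le|w|$ for all $(v,w)\in V\times W$. Given $A\in\mathbb K^{U\times V}$ and $B\in\mathbb K^{V\times W}$, define for $|\alpha|\le d$
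$$
g_\alpha=\begin{cases}
\mu_\alpha-\sum_{v\in V}A_{\alpha v}\,\varepsilon_v&\text{if }\alpha\in U,\\[2pt]
\mu_\alpha-\sum_{w\in W}B_{\alpha w}\,\varepsilon_w&\text{if }\alpha\in V,\\[2pt]
\mu_\alpha&\text{otherwise.}
\end{cases}
$$
Let $\mathcal I$ be the $\mathbb K$-vector space spanned by the $g_\alpha$, the $Zg_\alpha$, and all monomials of weight at least $2d+2$.

**Lemma 3.1.** *For every admissible triple and all $A$ and $B$, the space $\mathcal I$ is an ideal. Its DRL leading ideal is $\mathcal J$, and its reduced DRL basis is $\{g_\alpha:|\alpha|\le d\}$.*

*Proof.* We first show that
$$Z\mu_\beta\in\mathcal I\quad\text{for all }\beta\notin U\text{ with }|\beta|\le d.\tag{3}$$
If $\beta\notin V$, this monomial is $Zg_\beta$. If $\beta\in V$, it equals $Zg_\beta+\sum_wB_{\beta w}\,g_w$, by (1).

We now multiply the spanning polynomials by the variables. There is nothing to check for the monomials of weight at least $2d+2$, or for the products $Z\cdot g_\alpha$. For $i\le q$, all terms of $X_iZg_\alpha$ have weight at least $2d+2$.

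It remains to treat $Z^2g_\alpha$ and $X_ig_\alpha$ for $i\le q$. The terms $Z^2\mu_\alpha$ and $X_i\mu_\alpha$ have weight $2d+2$. By (1), the other terms are scalar multiples of $Z\mu_\beta$ or of $Z\mu_{\beta+\mathbf c_i}$, with $\beta\in V\cup W$. We have $\beta\notin U$ by disjointness. We also have $\beta+\mathbf c_i\notin U$, because $|\beta|+1>|u|$ for all $u\in U$. So (3) applies, and $\mathcal I$ is an ideal.

The total degree of $\mu_\alpha$ is $2d-|\alpha|$. Any $\varepsilon_\beta$ occurring in $g_\alpha$ has $|\beta|\ge|\alpha|$, hence has the smaller total degree $2d-|\beta|-1$. Thus $\operatorname{lm}(g_\alpha)=\mu_\alpha$. The leading monomials of the spanning polynomials therefore list the monomials of $\mathcal J$ once each, so the leading ideal is $\mathcal J$. The basis is reduced because no $\varepsilon_\beta$ lies in $\mathcal J$. ∎

**Lemma 3.2.** *Suppose that $u_q\ge1$ for all $u\in U$. Then the entry of $M_{r-1}$ in row $\varepsilon_{u-\mathbf c_q}$ and column $\varepsilon_w$ is $(AB)_{uw}$, for all $u\in U$ and $w\in W$.*

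*Proof.* By (1), we have modulo $\mathcal I$
$$X_{r-1}\,\varepsilon_{u-\mathbf c_q}=Z\mu_u\equiv\sum_vA_{uv}\,\mu_v\equiv\sum_w(AB)_{uw}\,\varepsilon_w .$$
The last expression is a normal form. ∎

**Example 3.3.** Take $r=2$, $d=4$ and $(U,V,W)=(\{1\},\{2\},\{3\})$, and write $X=X_1$. For all $a,b\in\mathbb K$, the polynomials
$$Z^8,\quad XZ^6-aX^2Z^3,\quad X^2Z^4-bX^3Z,\quad X^3Z^2,\quad X^4$$
form a reduced Gröbner basis of an ideal of degree $20$. The normal form of $X\cdot Z^7$ is $ab\,X^3Z$.

**Lemma 3.4.** *Suppose that $W=\emptyset$, that $A$ is square and invertible, and that $X^u\prec_{\rm lex}X^v$ for all $u\in U$ and $v\in V$. Then the reduced LEX basis of $\mathcal I$ contains the polynomials*
$$h_v=\varepsilon_v-\sum_{u\in U}(A^{-1})_{vu}\,\mu_u\qquad(v\in V).$$
*Moreover, each entry of $M_1,\dots,M_r$ is $0$, $1$, or a fixed entry of $A$.*

*Proof.* Since $W$ is empty, $\mu_v=g_v\in\mathcal I$ for $v\in V$. Hence $Z\mu_u=Zg_u+\sum_vA_{uv}\mu_v\in\mathcal I$ for $u\in U$. So $\mathcal I$ is spanned by the $g_u$, for $u\in U$, together with the set $\mathcal T$ of all monomials of $\mathcal J$ other than these $\mu_u$. The normal form of a monomial is therefore itself, zero, or one of the sums $\sum_vA_{uv}\varepsilon_v$. This proves the last claim.

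The $h_v$ span the same space as the $g_u$, and the LEX leading monomial of $h_v$ is $\varepsilon_v$. Thus the monomials of the LEX leading ideal are those of $\mathcal T\cup\{\varepsilon_v:v\in V\}$. This set contains no $\mu_u$ with $u\in U$. It contains no monomial of weight below $2d-1$, so each $\varepsilon_v$ is a minimal generator. Hence $h_v$ belongs to the reduced basis. ∎

To obtain a product from the inverse, we use the identity
$$
A=\begin{bmatrix}I_n&A_1&0\\0&I_n&A_2\\0&0&I_n\end{bmatrix},\qquad
A^{-1}=\begin{bmatrix}I_n&-A_1&A_1A_2\\0&I_n&-A_2\\0&0&I_n\end{bmatrix}.\tag{4}
$$

### 3.2. Choosing the parameters

Let $f(j)=\binom{j+q}{q}$ be the number of $\alpha\in\mathbb N^q$ with $|\alpha|\le j$. The next lemma shows that a constant fraction of the corners can be used, independently of $r$.

**Lemma 3.5.** *Let $d=e+1$ with $e\ge r$, and assume $n=\lfloor f(e)/72\rfloor\ge1$. There is an admissible triple of three sets of size $n$ that satisfies the assumption of Lemma 3.2. There is also an admissible triple $(U,V,\emptyset)$, with $U$ and $V$ of size $3n$, that satisfies the order assumption of Lemma 3.4.*

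*Proof.* Let $p=\lfloor e/r\rfloor\ge1$ and $k=e-p$. From $rp\le e<2rp$ we get $qp\le k\le3qp$. Since $f(j)/f(j-1)=1+q/j$,
$$\frac{f(e)}{f(k)}\le\Big(1+\frac1p\Big)^p\le3,\qquad \frac{f(k)}{f(k-p)}\ge\Big(1+\frac1{3p}\Big)^p\ge\frac43 .$$
So the set $S=\{\alpha:k-p<|\alpha|\le k\}$ has at least $f(k)/4\ge f(e)/12\ge6n$ elements.

For the first triple, sort $S+\mathbf c_q$ by nondecreasing $|\alpha|$ and take three consecutive groups of $n$ elements. All of them satisfy $\alpha_q\ge1$ and $|\alpha|\le k+1\le e$.

For the second triple, let $U$ consist of the $3n$ lexicographically smallest elements of $S$. Let $V$ consist of the $3n$ largest, each translated by $p\,\mathbf c_1$. Every element of $V$ is lexicographically larger than every element of $U$, and $|u|\le k<|v|\le e$ for $u\in U$ and $v\in V$. ∎

*Proof of Theorem 1.3.* Take $D_0=2304^2$. Let $\rho$ be the largest integer in $[2,r]$ with $2\binom{2\rho}{\rho}\le D$. Let $e\ge\rho$ be the largest integer such that $\Gamma=\binom{e+\rho}{\rho}$ is at most $D/2$. Increasing $e$ by one multiplies $\Gamma$ by at most $2$, so $\Gamma>D/4$.

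We apply the construction to the last $\rho$ variables, with $d=e+1$, and add $X_1,\dots,X_{r-\rho}$ as generators to all the ideals. This preserves strong stability, the degree, the box size, and the conclusions of Lemmas 3.2 and 3.4. By (2), the degree is $D'=2\Gamma\in[D/2,D]$, and the box size is at most $r!\,D'$.

Since $\Gamma\ge((e+\rho)/\rho)^\rho$, we have
$$f(e)=\binom{e+\rho-1}{\rho-1}=\frac{\rho}{e+\rho}\,\Gamma\ge\Gamma^{1-1/\rho}.$$
If $\rho=r$, this gives $f(e)\ge D^{1-1/r}/4$. If $\rho<r$, the maximality of $\rho$ gives $\Gamma\le D/2<\binom{2\rho+2}{\rho+1}\le4^{\rho+1}$. Then $\Gamma^{1/\rho}\le8$ and $f(e)\ge D/32$. In both cases $f(e)/72\ge D^{1-1/r}/2304\ge1$, and hence
$$n=\lfloor f(e)/72\rfloor\ge D^{1-1/r}/4608 .$$

For the first task, use the first triple of Lemma 3.5. By Lemma 3.1 the input is an affine function of $(A,B)$, and by Lemma 3.2 the output contains $AB$.

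For the second task, use the second triple, with $A$ as in (4). By Lemmas 3.1 and 3.4, the DRL basis and all multiplication matrices are affine functions of $(A_1,A_2)$, and the LEX basis contains the entries of $-A_1A_2$.

In both cases Lemma 2.1 gives a cost of at least $n^{\omega_0}/2$. As $\omega_0\le3$, we may take $c=1/(2\cdot4608^3)$. ∎

### 3.3. The exact exponent for homogeneous ideals

*Proof of the lower bound in Theorem 1.4.* Let $p=\lfloor\delta/(r+1)\rfloor$ and $n=\lfloor p^{r-1}/3\rfloor$, with $\delta$ large enough that $n\ge1$. There are $p^{r-1}$ monomials of degree $\delta-2p$ in which every variable other than $X_2$ has exponent below $p$. Let $\mathcal Q$ be a set of $3n$ of them, and put $U=X_2^{2p}\mathcal Q$ and $V=X_1^pX_r^p\mathcal Q$.

For $A\in\mathbb K^{U\times V}$ as in (4), let $\mathcal I$ be spanned by:

- the forms $u-\sum_{v\in V}A_{uv}\,v$, for $u\in U$;
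- the monomials of degree $\delta$ outside $U$ whose exponent of $X_r$ is below $p$;
- all monomials of degree above $\delta$.

This is a homogeneous ideal of degree $\Theta(\delta^r)$. Comparing exponents of $X_r$ shows that $v\prec_{\rm drl}u$ for all $u\in U$ and $v\in V$. So the leading monomials of degree $\delta$ are exactly those whose exponent of $X_r$ is below $p$. The leading ideal is thus strongly stable, and the reduced DRL basis is an affine function of $A$.

Comparing exponents of $X_1$ shows that $u\prec_{\rm lex}v$. As in Lemma 3.4, the reduced LEX basis contains $v-\sum_u(A^{-1})_{vu}\,u$ for each $v\in V$. Lemma 2.1 gives a cost of at least $n^{\omega_0}/2=\Omega(\delta^{(r-1)\omega_0})$. ∎

*Proof of the upper bound in Theorem 1.4.* Let $\Lambda=\{\alpha\in\mathbb N^{r-1}:|\alpha|\le\delta+1\}$, of cardinality $m=O(\delta^{r-1})$. For $\alpha\in\Lambda$, let $e(\alpha)\le\delta+1$ be the least degree of a monomial $X^\alpha X_r^j$ in the DRL leading ideal. Choose a monomial multiple $f_\alpha$ of an input polynomial that has this leading monomial. For $e\le\delta+1$, the forms $X_r^{e-e(\alpha)}f_\alpha$ with $e(\alpha)\le e$ are a basis of the degree $e$ part $\mathcal I_e$ of $\mathcal I$.

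Setting $X_r=1$ is injective on forms of degree $e$ and preserves the LEX order of their monomials. Build the invertible $m\times m$ matrix whose rows are the coefficient vectors of the $f_\alpha|_{X_r=1}$. Sort its columns by decreasing LEX order, and group its rows by increasing $e(\alpha)$. Then the groups of index at most $e$ span the image of $\mathcal I_e$.

Call the first nonzero position of a row its *pivot*. We subtract from each row a combination of the earlier ones, so that it vanishes at their pivots. For a block of $k$ rows this is done recursively:

1. Treat the upper half. Its pivot columns, taken in the order of the rows, now form an invertible triangular matrix.
2. Use this matrix to clear these columns in the lower half, in $O(k^{\omega-1}m)$ operations.
3. Treat the lower half.

The total cost is $O(m^\omega)$. Next, put each group in reduced row echelon form, again in $O(m^\omega)$ operations overall. This preserves the set of pivots of each group, and its zeros at the pivots of earlier groups.

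The pivots of the groups of index at most $e$ are distinct, so they correspond to the LEX leading monomials of $\mathcal I_e$. Hence each row of group $e$, homogenized to degree $e$, is a monomial minus its LEX normal form. A pivot of an earlier group corresponds to $X_r$ times a leading monomial of $\mathcal I_{e-1}$. So every minimal generator of degree $e$ of the LEX leading ideal is a pivot of group $e$. All these generators have degree at most $\delta+1$, and the reduced LEX basis is therefore found among the computed rows. ∎

## 4. Computing the lexicographic basis in shape position

In this section $\mathcal I$ is any proper zero-dimensional ideal, with reduced DRL basis $g_1,\dots,g_s$. Section 4.1 shows how to compute normal forms and extend linear forms inside a box. Section 4.2 gives the algorithm and proves Theorem 1.5.

### 4.1. Reduction inside a box

Let $\lambda=\lceil\log_2(2D)\rceil\ge1$ and $L=(\lambda+1)^rN$. Define a set of monomials and an indexing function by
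$$\Omega=\{\mu:\sigma_k(\mu)<(\lambda+1)\delta_k\text{ for all }k\},\qquad
\kappa(\mu)=\sum_{k=1}^r\sigma_k(\mu)\prod_{j<k}\big((\lambda+1)\delta_j\big).$$
The set $\Omega$ contains every product of at most $\lambda+1$ elements of $\mathcal E$. It also contains every product of one variable and at most $\lambda$ elements of $\mathcal E$. In particular it contains each $\operatorname{lm}(g_i)$.

We have $\kappa(\mu\nu)=\kappa(\mu)+\kappa(\nu)$. The DRL order compares the tuples $(\sigma_r,\dots,\sigma_1)$ lexicographically, and on $\Omega$ these tuples are the mixed-radix digits of $\kappa$. So $\kappa$ is a strictly increasing map from $\Omega$ to $\{0,\dots,L-1\}$.

A polynomial $f$ supported on $\Omega$ is stored as the row vector $[f]\in\mathbb K^L$ that has the coefficient of $\mu$ at position $\kappa(\mu)$ and zeros elsewhere. If the product of the supports of two polynomials lies in $\Omega$, they can be multiplied by one univariate product, in $O(\mathsf M(L))$ operations.

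For a monomial $\mu$, let $\mu_{\le k}$ be its part in $X_1,\dots,X_k$. Given $\mu\in\Omega\setminus\mathcal E$, take the least $k$ with $\mu_{\le k}\notin\mathcal E$, and choose an index $i(\mu)$ such that $\operatorname{lm}(g_{i(\mu)})$ divides $\mu_{\le k}$. Put
$$h_\mu=\frac{\mu}{\operatorname{lm}(g_{i(\mu)})}\,g_{i(\mu)}\in\mathcal I .$$
These choices use no field operations, and $O(rsL)$ operations on exponents.

**Lemma 4.1.** *For each $\mu\in\Omega\setminus\mathcal E$, the polynomial $h_\mu$ is supported on $\Omega$.*

*Proof.* Let $k$ be as above and $\nu=\operatorname{lm}(g_{i(\mu)})$. A monomial of $h_\mu$ other than $\mu$ has the form $\mu\varepsilon/\nu$, with $\varepsilon\in\mathcal E$ and $\varepsilon\prec\nu$.

Suppose $j\ge k$. Since $\nu$ involves only $X_1,\dots,X_k$, we have $\sigma_j(\varepsilon)\le\deg\varepsilon\le\deg\nu=\sigma_j(\nu)$. Thus $\sigma_j(\mu\varepsilon/\nu)\le\sigma_j(\mu)$.

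Suppose $j<k$. Then $\mu_{\le j}\in\mathcal E$, so $\sigma_j(\mu)<\delta_j$. Thus $\sigma_j(\mu\varepsilon/\nu)\le\sigma_j(\mu)+\sigma_j(\varepsilon)<2\delta_j\le(\lambda+1)\delta_j$. ∎

**Lemma 4.2.** *Each of the following can be computed in $O(s\,\mathsf M(L)\log L)$ operations:*

1. *the normal form of a polynomial supported on $\Omega$;*
2. *the values on $\Omega$ of a linear form $\ell:R\to\mathbb K$ that vanishes on $\mathcal I$, given its values on $\mathcal E$.*

*Proof.* Let $T$ be the $L\times L$ matrix whose row $\kappa(\mu)$ is $[h_\mu]$ for $\mu\in\Omega\setminus\mathcal E$, and whose other rows are those of the identity. It is well defined by Lemma 4.1, and it is lower triangular with unit diagonal.

For each $i$, let $T_i$ be the strictly lower triangular Toeplitz matrix that carries the coefficient of each non-leading monomial $\varepsilon$ of $g_i$ on the subdiagonal of index $\kappa(\operatorname{lm}g_i)-\kappa(\varepsilon)$. Let $\Delta_i$ be the diagonal $0/1$ matrix that selects the rows $\kappa(\mu)$ with $i(\mu)=i$. By additivity of $\kappa$,
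$$T=I_L+\sum_{i=1}^s\Delta_iT_i .$$
A block of $T$ on at most $n$ consecutive rows and at most $n$ consecutive columns can therefore be applied to a vector, on either side, in $O(s\,\mathsf M(n))$ operations.

To solve a system with $T$ or its transpose, split the indices into two halves. Solve for one half recursively, apply the off-diagonal block, and solve for the other half recursively. This costs $O(s\,\mathsf M(L)\log L)$.

For the first item, solve $yT=[f]$. Reading this identity in the columns $\kappa(\Omega)$ gives
$$f=\sum_{\mu\in\Omega\setminus\mathcal E}y_{\kappa(\mu)}h_\mu+\sum_{\varepsilon\in\mathcal E}y_{\kappa(\varepsilon)}\,\varepsilon .$$
The first sum is in $\mathcal I$, so the second one is $\operatorname{nf}(f)$.

For the second item, let $y$ be the column vector with $y_{\kappa(\mu)}=\ell(\mu)$ for $\mu\in\Omega$ and zeros elsewhere. Since $\ell(h_\mu)=0$, the vector $Ty$ has entry $\ell(\varepsilon)$ at position $\kappa(\varepsilon)$ for $\varepsilon\in\mathcal E$, and zeros elsewhere. This vector is known, so solving one system gives $y$. ∎

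### 4.2. Power projections and change of order

Let $a_j=\operatorname{nf}(X_r^{2^j})$ for $0\le j<\lambda$. For an integer $0\le i<2^\lambda$ with binary digits $i_j$, define the unreduced product
$$\pi_i=\prod_{j<\lambda}a_j^{\,i_j}\in R .$$
It is congruent to $X_r^i$ modulo $\mathcal I$. For convenience, write $X_0=1$. Let $Q$ be the monic generator of $\mathcal I\cap\mathbb K[X_r]$.

> **Algorithm 1 – ShapeBasis**
>
> *Input:* the reduced DRL basis of $\mathcal I$, and a finite set $\Sigma\subset\mathbb K$ with at least $2D$ elements.
>
> *Output:* a monic divisor $P$ of $Q$ and, if $\deg P=D$, the reduced LEX basis of $\mathcal I$.
>
> 1. Draw the values $\ell(\varepsilon)$, for $\varepsilon\in\mathcal E$, uniformly and independently from $\Sigma$. Extend $\ell$ to $\Omega$ by Lemma 4.2. Set $y_{\kappa(\mu)}=\ell(\mu)$ for $\mu\in\Omega$, and $y_n=0$ for all other $n\ge0$.
> 2. Compute $a_0=\operatorname{nf}(X_r)$, then $a_j=\operatorname{nf}(a_{j-1}^2)$ for $1\le j<\lambda$.
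> 3. Set $b=2^{\lceil\lambda/2\rceil}$. Compute $\pi_i$ for $0\le i<b$, and $\pi_{bj}$ for $0\le j<2^\lambda/b$.
> 4. Compute the matrix $Y$ with columns $H[\pi_{bj}]^{\mathsf T}$, where $H=(y_{m+n})_{0\le m,n<L}$.
> 5. For $0\le k<r$, multiply the matrix with rows $[X_k\pi_i]$, $0\le i<b$, by $Y$. Call $z_{k,i+bj}$ the entry $(i,j)$ of the product.
> 6. Compute the minimal polynomial $P$ of the sequence $(z_{0,i})$ from its first $2D$ terms. If $\deg P<D$, return $P$.
> 7. For $0\le k<r$, let $C_k$ be the polynomial part of $P\sum_{i<D}z_{k,i}X_r^{-i-1}$. Return $P$ and the basis $\{P\}\cup\{X_k-(C_k/C_0\bmod P):1\le k<r\}$.

**Proposition 4.3.** *Algorithm 1 is correct, and $P=Q$ with probability at least $1/2$. It uses*
$$O\big(s\lambda\,\mathsf M(L)\log L+\sqrt D\,\mathsf M(L)+rLD^{0.63}\big)$$
*operations in $\mathbb K$, with a constant independent of $r$.*

*Proof.* *The projections.* The binary expansions of $i<b$ and of $bj$ have disjoint supports. So a monomial of $X_k\pi_i$ times a monomial of $\pi_{bj}$ is a product of $X_k$ and at most $\lambda$ elements of $\mathcal E$, and it lies in $\Omega$. By additivity of $\kappa$,
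$$z_{k,i+bj}=[X_k\pi_i]\,H\,[\pi_{bj}]^{\mathsf T}=\ell(X_k\pi_i\pi_{bj})=\ell(X_kX_r^{i+bj}).$$
This gives $\ell(X_kX_r^n)$ for all $n<2^\lambda$, and $2^\lambda\ge2D$.

*Correctness.* The sequence $(\ell(X_r^i))_{i\ge0}$ is annihilated by $Q$, and $\deg Q\le D$. Step 6 therefore finds its minimal polynomial $P$, which divides $Q$.

Suppose that $\deg P=D$. Then $P=Q$, and $1,X_r,\dots,X_r^{D-1}$ is a basis of $R/\mathcal I$. So $\mathcal I$ is in shape position, with $X_k\equiv p_k(X_r)$ and $\deg p_k<D$. Consider the series
$$\Phi_k=\sum_{i\ge0}\ell(X_kX_r^i)\,X_r^{-i-1}.$$
Since $P\in\mathcal I$, the product $P\Phi_k$ is a polynomial. Only the first $D$ terms of $\Phi_k$ contribute to its polynomial part, so it equals $C_k$.

The coefficient of $X_r^{-i-1}$ in $p_k\Phi_0$ is $\ell(p_kX_r^i)=\ell(X_kX_r^i)$. Hence $p_k\Phi_0-\Phi_k$ is a polynomial, and $p_kC_0\equiv C_k\pmod P$. By minimality of $P$, the fraction $\Phi_0=C_0/P$ is in lowest terms. Thus $C_0$ is invertible modulo $P$, and Step 7 recovers $p_k$.

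*Probability.* Let $m=\deg Q$. If $\det(\ell(X_r^{i+j}))_{0\le i,j<m}\neq0$, the sequence has no recurrence of order below $m$, so $P=Q$. This determinant is a polynomial of degree at most $D$ in the values of $\ell$ on $\mathcal E$.

It is not the zero polynomial. Indeed, $1,\dots,X_r^{m-1}$ are independent in $R/\mathcal I$, so some $\ell$ takes the values $0,\dots,0,1$ on them, and the determinant is then $\pm1$. By the Schwartz–Zippel lemma, it vanishes with probability at most $D/\#\Sigma\le1/2$.

*Cost.* Steps 1 and 2 use $O(\lambda)$ multiplications and calls to Lemma 4.2. We have $b^2<8D$. In Step 3, each product other than $\pi_0=1$ is an earlier one times some $a_j$. Step 4 consists of at most $b$ products of a Hankel matrix by a vector. These two steps cost $O(\sqrt D\,\mathsf M(L))$.

Each of the $r$ products in Step 5 splits into $\lceil L/b^2\rceil$ products of format at most $b\times b^2$ by $b^2\times b$. Since $L\ge D>b^2/8$, each of the $r$ products costs $O(Lb^{1.26})\subset O(LD^{0.63})$. Steps 6 and 7 cost $O(r\,\mathsf M(D)\log D)$, which is within the bound. ∎

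*Proof of Theorem 1.5.* Each $\delta_k$ is at most $D$, so for fixed $r$ we have $L=O(N\log^rD)$ and $\log L=O(\log D)$. Proposition 4.3 then gives the cost $\tilde O(sN+ND^{0.63})$. If $\mathcal I$ is in shape position, then $\deg Q=D$, and the basis is returned whenever $P=Q$.

It remains to bound $s$. Write a minimal generator of the leading ideal as $\varepsilon X_k^e$, with $e\ge1$ and $\varepsilon$ a monomial in $X_1,\dots,X_{k-1}$. Then $\varepsilon\in\mathcal E$, and the pair $(k,\varepsilon)$ determines $e$. Since $\delta_1\le\dots\le\delta_r$,
$$s\le\sum_{k=1}^r\delta_1\cdots\delta_{k-1}\le rN/\delta_r\le rN^{1-1/r}.$$
For $r\ge3$ we have $0.63<1-1/r$. The cost is therefore $\tilde O(N^{2-1/r})$, which is $\tilde O(D^{2-1/r})$ when $N=O(D)$. ∎

**Remark 4.4.** Proposition 4.3 also allows $r$ to grow. Take systems as in Example 1.2 that are in shape position, with all degrees equal to $d\to\infty$ and with $r=d^{o(1)}$. Then $D=d^r$ and $L\le(r(\lambda+1))^rD=D^{1+o(1)}$, so Problem 2 is solved in $D^{2+o(1)}$ expected operations. If moreover $r\to\infty$, Theorem 1.3 shows that, over an infinite field, general ideals with the same $r$ and degree at most $D$ require $D^{\omega_0-o(1)}$ operations.
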